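\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[super,sort&compress,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{\textbf{A Short Proof of the Convergence-Time Bound for Belief Systems under Logic Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nedi\'c, Olshevsky and Uribe bounded the convergence time of a belief system by the coupling and absorbing times of random walks on its social network and on its graph of logic constraints. We derive their bound from a single elementary induction, applied once for each of these four times. For a convergent system with row-stochastic weights and opinions in $[0,1]$, every opinion is within $\epsilon$ of its limit after $2\Theta\log(16/\epsilon)$ steps, where $\Theta$ is the largest of $1$ and the four times. This implies the original bound, with its constant, for $\epsilon\le 4/5$. The error is measured opinion by opinion, and the social absorbing time is taken over all agents, stubborn ones included. Examples show that the original statement fails without these two conventions, and also for $\epsilon$ close to $1$.
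\end{abstract}

\section*{Introduction}

In the classical model of opinion formation, each member of a group repeatedly averages the views of its neighbors\cite{degroot}. Friedkin, Parsegov, Proskurnikov and Tempo\cite{friedkin,parsegov} extended this model to several logically related statements and to agents attached to their initial views, and they gave algebraic conditions for convergence. Convergence times have been estimated for stubborn agents with one statement\cite{ghaderi}, and by eigenvalues for a related model with several concepts and no stubbornness\cite{paranamana}. Convergence has also been studied when the agents do not share the same logic\cite{ye}.

The main result of Nedi\'c, Olshevsky and Uribe\cite{nou}, their Theorem~5, says that a convergent belief system is $\epsilon$-close to its limit as soon as
\begin{equation}\label{eq:nou}
k\ \ge\ 32\big(\max\{L_\T,L_\G\}+\max\{H_\T,H_\G\}\big)\log(1/\epsilon).
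\end{equation}
Here $L$ and $H$ stand for coupling and absorbing times on the social network $\G$ and on the logic graph $\T$. Their proof, the only one we know, has three stages. It decomposes the Kronecker product of the two graphs into strongly connected components, bounds the convergence of a random walk on that product, and transfers the bound to the factors.

We give a proof that needs none of these stages. An expected hitting time $g$ satisfies a linear equation $g=1+Qg$, and differences of opinions satisfy the inequality $y_{k+1}\le Qy_k$ with the same matrix $Q$. Comparing the two by induction gives exponential decay. The argument answers all three questions posed by those authors:
\begin{enumerate}
\item The beliefs settle exactly when an aperiodicity condition holds (Lemma~\ref{lem:nec} and Theorem~\ref{thm:main}).
\item Under that condition, each opinion settles at a rate governed by the largest of the four times (Theorem~\ref{thm:main}). This gives~\eqref{eq:nou} for $\epsilon\le4/5$, with absorption measured from every agent (Corollary~\ref{cor:nou}).
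\item The limits are then averages with stationary and absorption weights (Corollary~\ref{cor:where}).
\end{enumerate}

The comparison itself is a standard drift argument. Expected termination times are used as weights for the maximum norm in dynamic programming\cite{tseng,ndp}. Weights of the form $1+\beta g$ with a tuned $\beta$ are the device in Hairer and Mattingly's proof of Harris' theorem\cite{hairer}. Bordewich, Dyer and Karpinski\cite{bdk} turn stopping-time couplings into one-step contractions. Our contribution is to arrange the belief dynamics so that this one estimate proves the whole theorem.

\section*{Results}

\subsection*{The Belief System}

Let $V$ be a set of $n$ agents and $W$ a set of $m$ statements. The social weights $A$ and the logical weights $C$ are row-stochastic matrices indexed by $V$ and $W$. Agent $i$ has a parameter $\lambda^i\in[0,1]$ and is \emph{stubborn} if $\lambda^i<1$. We write $\Lambda=\operatorname{diag}(\lambda^i)$. The opinion of agent $i$ on statement $u$ evolves by
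\begin{equation}\label{eq:model}
x^i_{k+1}(u)=\lambda^i\sum_{j\in V}\sum_{v\in W}A_{ij}C_{uv}\,x^j_k(v)+(1-\lambda^i)\,b^i(u),
\end{equation}
where $x_0,b\in[0,1]^{nm}$. All opinions therefore stay in $[0,1]$. The original model has $b=x_0$, but we allow any $b$. One step of~\eqref{eq:model} multiplies the stacked vector $(x_k,b)$ by a row-stochastic matrix $P$ of order $2nm$. The system \emph{converges} if $x_k$ has a limit $x_\infty$ for every initial state.

The graph $\G$ has an edge from $j$ to $i$ when $A_{ij}>0$, and $\T$ is built from $C$ in the same way. A strongly connected component is \emph{closed} if no edge enters it, and \emph{open} otherwise. An \emph{oblivious component} is a closed component of $\G$ with no stubborn agent. Throughout, $R$ denotes an oblivious component and $S$ a closed component of $\T$. The restrictions $A_R$ and $C_S$ are row-stochastic. Hence each new opinion in $R\times S$ is an average of the previous opinions in $R\times S$.

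\subsection*{When Do the Beliefs Settle?}

The answer is the following graph form\cite{nou} of the algebraic criterion\cite{parsegov}.
\begin{itemize}
\item[(A)] Either there is no oblivious component, or all oblivious components and all closed components of $\T$ are aperiodic.
\end{itemize}
We check necessity here. Sufficiency is part of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:nec}
If the system~\eqref{eq:model} converges, then \textup{(A)} holds.
\end{lemma}

\begin{proof}
Suppose that $R$ is periodic, and let $f$ be the indicator of one of its cyclic classes. Starting from $x_0^i(u)=f(i)$ gives $x^i_k(u)=(A_R^kf)(i)$ for $i\in R$, which takes the values $0$ and $1$ infinitely often. If $S$ is periodic and some $R$ exists, start from $x_0^i(u)=f(u)$, with $f$ the indicator of a cyclic class of $S$. Then $x^i_k(u)=(C_S^kf)(u)$ oscillates on $R\times S$.
\end{proof}

\subsection*{How Long Do the Beliefs Take to Settle?}

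The walk on statements has transition matrix $C$. The walk on agents steps from $i$ to $j$ with probability $\lambda^iA_{ij}$, and with probability $1-\lambda^i$ it takes a final step to the initial beliefs and stops. We use four expected times.
\begin{itemize}
\item $\ell_\G(i,j)$ is the expected time for two independent walks from $i$ and $j$ to meet, for $i,j$ in the same aperiodic oblivious component.
\item $\ell_\T(u,v)$ is the same quantity for $u,v$ in the same aperiodic closed component of $\T$.
\item $h_\T(u)$ is the expected time for the walk from $u$ to reach a closed component of $\T$.
\item $h_\G(i)$ is the expected time for the walk from $i$ to stop or to reach an oblivious component.
\end{itemize}
Their maxima are the coupling times $L_\G,L_\T$ and the absorbing times $H_\T,H_\G$, with an empty maximum equal to $0$. All four are finite (see Methods). By conditioning on the first step, each of the four functions satisfies $g=1+Qg$ outside the set $F$ where it vanishes, as listed in Table~\ref{tab:four}.

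\begin{table}[ht]
\centering
\begin{tabular}{|ccccc|}
\hline
\textbf{Row} & $g$ & \textbf{Domain} $\Omega$ & $Q$ & $F$\\
\hline
1 & $\ell_\G$ & $R\times R$ & $A_R\otimes A_R$ & the diagonal\\
2 & $\ell_\T$ & $S\times S$ & $C_S\otimes C_S$ & the diagonal\\
3 & $h_\T$ & $W$ & $C$ & the union of the closed components\\
4 & $h_\G$ & $V$ & $\Lambda A$ & the union of the oblivious components\\
\hline
\end{tabular}
\caption{\textbf{The four expected times.} In each row, $g=1+Qg$ on $\Omega\setminus F$.}
\label{tab:four}
\end{table}

The next lemma says that a decay rate known on $F$ spreads to all of $\Omega$ at the cost of a factor $2$. Inequalities between vectors are entrywise.

\begin{lemma}\label{lem:comp}
Let $Q$ be a nonnegative matrix on a finite set $\Omega$ with row sums at most $1$, and let $F\subseteq\Omega$. Let $\Theta\ge1$ and $\rho=1-1/(2\Theta)$, and suppose that $g:\Omega\to[0,\Theta]$ satisfies $g=1+Qg$ outside $F$. If $a\ge0$ and, for all $k\ge0$,
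\[
y_0\le a\ \text{ on }\Omega,\qquad y_k\le a\rho^k\ \text{ on }F,\qquad y_{k+1}\le Qy_k\ \text{ outside }F,
\]
then $y_k\le 2a\rho^k$ on $\Omega$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Put $w=1+g/\Theta$, so that $1\le w\le2$. Outside $F$ we have $Qw\le w-1/\Theta\le\rho w$. We show that $y_k\le a\rho^kw$ by induction. This holds at $k=0$, and on $F$ at all times, because $w\ge1$. Outside $F$ it follows from $y_{k+1}\le Qy_k\le a\rho^kQw\le a\rho^{k+1}w$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(A)}, and let $\Theta=\max\{1,L_\G,L_\T,H_\G,H_\T\}$. Then the system~\eqref{eq:model} converges, and for all $x_0,b\in[0,1]^{nm}$ and $k\ge0$,
\[
\|x_k-x_\infty\|_\infty\le16\,e^{-k/(2\Theta)}.
\]
\end{theorem}

\begin{proof}
Let $\rho=1-1/(2\Theta)$. We apply Lemma~\ref{lem:comp} to each row of Table~\ref{tab:four} in turn. In every case $y_0\le1$. Steps 1--3 concern an arbitrary oblivious component $R$ and are skipped if there is none.

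\emph{Step 1: agents in $R$.} For $i,j\in R$, let $y_k(i,j)=\max_{u\in W}|x^i_k(u)-x^j_k(u)|$, which is zero on the diagonal. Since the rows of $A_R$ sum to one,
\[
x^i_{k+1}(u)-x^j_{k+1}(u)=\sum_{i',j'\in R}A_{ii'}A_{jj'}\sum_{v\in W}C_{uv}\big(x^{i'}_k(v)-x^{j'}_k(v)\big).
\]
Thus $y_{k+1}\le(A_R\otimes A_R)y_k$, and the lemma with $a=1$ gives $y_k\le2\rho^k$.

\emph{Step 2: statements in a closed component $S$.} For $u,v\in S$, let $y_k(u,v)=\max_{i\in R}|x^i_k(u)-x^i_k(v)|$. The same identity with $A_R$ and $C_S$ exchanged gives $y_{k+1}\le(C_S\otimes C_S)y_k$, and again $y_k\le2\rho^k$.

By these two steps, the opinions in $R\times S$ at time $k$ lie in an interval of length $4\rho^k$. All later opinions in $R\times S$ are averages of them, so they lie in the same interval. Fix $t\ge0$ and put $\delta^i_k(u)=|x^i_{k+t}(u)-x^i_k(u)|$. Then $\delta_k\le4\rho^k$ on $R\times S$. Moreover, $b$ cancels when we subtract two instances of~\eqref{eq:model}, so for all $i$ and $u$,
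\begin{equation}\label{eq:delta}
\delta^i_{k+1}(u)\le\lambda^i\sum_{j,v}A_{ij}C_{uv}\,\delta^j_k(v).
\end{equation}

\emph{Step 3: all statements.} Let $y_k(u)=\max_{i\in R}\delta^i_k(u)$. It is at most $4\rho^k$ on every closed component of $\T$, and~\eqref{eq:delta} gives $y_{k+1}\le Cy_k$. The lemma with $a=4$ yields $y_k\le8\rho^k$ on $W$.

\emph{Step 4: all agents.} Let $y_k(i)=\max_{u\in W}\delta^i_k(u)$. It is at most $8\rho^k$ on every oblivious component, and~\eqref{eq:delta} gives $y_{k+1}\le\Lambda Ay_k$. The lemma with $a=8$ yields $y_k\le16\rho^k$ on $V$.

Hence $\|x_{k+t}-x_k\|_\infty\le16\rho^k\le16e^{-k/(2\Theta)}$ for every $t$. The sequence is Cauchy, and letting $t\to\infty$ gives the bound.
\end{proof}

If there is no oblivious component, only Step~4 is used, and one may take $\Theta=H_\G$.

We now recover~\eqref{eq:nou}. Logarithms are natural; base $2$ would only raise the threshold. For a convergent system, let $P^\infty=\lim_kP^k$ and
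\begin{equation}\label{eq:tv}
d(k)=\max_r\|P^k(r,\cdot)-P^\infty(r,\cdot)\|_{TV}=\max_{x_0,b\in[0,1]^{nm}}\|x_k-x_\infty\|_\infty .
\end{equation}
The second equality is explained in Methods.

\begin{corollary}[Nedi\'c, Olshevsky and Uribe]\label{cor:nou}
Suppose that the system~\eqref{eq:model} converges. If $0<\epsilon\le4/5$ and $k$ satisfies~\eqref{eq:nou}, then $d(k)\le\epsilon$. For $\epsilon\le1/2$, the constant $32$ can be replaced by $10$. If $\log(1/\epsilon)$ is rounded up to an integer, the conclusion holds for every $\epsilon\in(0,1)$, with constant $8$.
\end{corollary}

\begin{proof}
Condition (A) holds by Lemma~\ref{lem:nec}. If all four times vanish, then $\Lambda$, $A$ and $C$ are identity matrices and $d(k)=0$. Otherwise one of the times is at least $1$, so $\Theta\le\max\{L_\T,L_\G\}+\max\{H_\T,H_\G\}$. By Theorem~\ref{thm:main} it suffices that $k\ge2\Theta\log(16/\epsilon)$. In the three cases, $\log(16/\epsilon)$ is at most $16\log(1/\epsilon)$, $5\log(1/\epsilon)$ and $4\lceil\log(1/\epsilon)\rceil$, respectively.
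\end{proof}

Corollary~\ref{cor:nou} differs from the printed statement\cite{nou} in three respects, and in each the literal reading is false. The examples below have one statement, so $L_\T=H_\T=0$. They take $b=x_0$, and $\lambda^i=1$ unless stated otherwise.

\emph{The norm.} The printed conclusion is $\|x_k-x_\infty\|_{TV}\le\epsilon$, although $x_k$ is not a probability vector. The original proof bounds total variation for random walks and ends with a bound at each node. Both of these are the quantity~\eqref{eq:tv}. A norm that adds up the errors of the nodes is not possible. Let agent $1$ listen only to itself, let agent $2$ give weight $1/2$ to itself and $1/2$ to agent $1$, and let agents $3,\dots,n$ copy agent $2$. Then $L_\G=0$ and $H_\G=3$. Start agent $2$ at $1/2$ and the others at $0$, so that $(x_0,b)$ has total mass one. The errors at time $k\ge1$ add up to at least $(n-2)2^{-k}$, so no bound independent of $n$ holds. For the summed error, Theorem~\ref{thm:main} gives the time $2\Theta\log(16nm/\epsilon)$.

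\emph{Stubborn agents.} The printed definition of $H_\G$ mentions only oblivious agents, those with no direct or indirect stubborn influence. The lemma behind it lets the walk start at any node, as we do. The definitions agree when all agents are oblivious. In general the oblivious agents form a system of their own, and the narrower definition bounds their errors, by Corollary~\ref{cor:nou}. It cannot bound the errors of the others. Let agent $1$ have $\lambda^1=0$ and opinion $0$. Let agent $2$ start at $1$ and give weight $\eta$ to agent $1$ and $1-\eta$ to itself. No agent is oblivious, yet the error is $(1-\eta)^k$ with $\eta>0$ arbitrarily small. Here $\Theta=1+1/\eta$, so the factor $2$ in the exponent of Theorem~\ref{thm:main} cannot be replaced by any number below $1$.

\emph{The range of $\epsilon$.} Let agent $1$ listen only to itself, let agent $2$ copy agent $1$, and let agent $3$ copy agent $2$. Then $L_\G=0$ and $H_\G=2$, so $k=1$ satisfies~\eqref{eq:nou} for $\epsilon=e^{-1/64}$. From the opinions $(0,1,1)$, the error at time $1$ equals $1$.

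\subsection*{Where Do the Beliefs Settle?}

The known description of the limit\cite{nou} also follows. Let $\pi_R$ and $\pi_S$ be the stationary distributions of $A_R$ and $C_S$.

\begin{corollary}\label{cor:where}
Suppose that the system~\eqref{eq:model} converges. Every opinion in $R\times S$ tends to
\[
\sum_{i\in R}\sum_{u\in S}\pi_R(i)\pi_S(u)\,x^i_0(u).
\]
If $M$ is an open component of the graph of $P$, the limit at a node $r\in M$ is the expected limit at the first node outside $M$ visited by the walk from $r$ with transition matrix $P$.
\end{corollary}

\begin{proof}
The displayed average is preserved by~\eqref{eq:model}, and the limit is constant on $R\times S$ by Steps 1 and 2. For the second claim, $z=(x_\infty,b)$ satisfies $z=Pz$. So $z(r)$ is the expected value of $z$ after $k$ steps of the walk, stopped on leaving $M$. The walk leaves $M$ almost surely, and we let $k\to\infty$.
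\end{proof}

\section*{Discussion}

The proof of the convergence-time bound consists of Lemma~\ref{lem:comp} and its four applications. The earlier proof\cite{nou} relies on the component structure and the period\cite{mcandrew} of a Kronecker product of graphs. It also uses stationary distributions, the coupling inequality, Markov's inequality and the submultiplicativity of the distance to stationarity\cite{lpw}. Theorem~\ref{thm:main} uses none of these, and it proves that the limit exists along the way.

Two choices account for the saving. Taking a maximum over one index removes one of the two graphs from each step, so no time is ever computed on their product. Comparing $x_k$ with $x_{k+t}$ removes both the stubborn term and the need to know the limit.

The first choice also avoids a difficulty in the earlier Lemma~4, which identifies the meeting time of two independent walks on a product with the larger of the two coordinate meeting times. Independent coordinates can separate after they meet. For uniform weights on $n\ge2$ and $m\ge2$ nodes, the expected meeting times are $n$ and $m$ on the factors and $nm$ on the product. That argument therefore needs a further coupling which keeps each coordinate together once it has met.

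Finally, Step~1 uses only that the weights $A_{ii'}A_{jj'}$ have rows $i$ and $j$ of $A$ as their marginals, and likewise for Step~2. Theorem~\ref{thm:main} thus remains true when $L_\G$ and $L_\T$ are the maximal expected meeting times under any Markovian couplings for which they are finite.

\section*{Methods}

\subsection*{Periods and Expected Times}

We use two textbook facts about an irreducible stochastic matrix\cite{lpw}. If its period is $p>1$, its states split into $p$ classes that the walk visits cyclically. If it is aperiodic, one of its powers has only positive entries.

In a finite Markov chain, a set that can be reached from every state has finite expected hitting time. This covers $h_\T$, since a closed component can be reached from every statement. It covers $h_\G$, since every closed component of $\G$ is either oblivious or contains an agent at which the walk can stop. It covers $\ell_\G$ and $\ell_\T$, since a positive power lets two independent walks reach the same node at the same time.

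\subsection*{Total Variation}

For probability vectors $\mu$ and $\nu$ on a finite set,
\[
\|\mu-\nu\|_{TV}=\max_{E}|\mu(E)-\nu(E)|=\max_{0\le f\le1}\Big|\sum_s\big(\mu(s)-\nu(s)\big)f(s)\Big|,
\]
because the last maximum is attained at an indicator function. Taking $\mu=P^k(r,\cdot)$, $\nu=P^\infty(r,\cdot)$ and $f=(x_0,b)$ gives~\eqref{eq:tv}.

\end{document}
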